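# Superlinear convergence of spectral residual methods: Jordan blocks and Volterra operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral residual methods solve $F(x)=0$ by moving along the residual with Barzilai–Borwein steplengths. For a nonsymmetric Jacobian, the reciprocals of these steplengths can be far from every eigenvalue. We ask for which matrices with spectrum in the right half-plane the long steplength gives superlinear convergence from every start. The answer is that the spectrum must be a single point. The dimension, the Jordan structure and the definiteness of the symmetric part play no role. The condition is sufficient in Hilbert space as well, which covers Volterra equations of the second kind, and it is locally sufficient for nonlinear systems. For matrices we determine the worst-case rate, $\|F(x_k)\|=((C+o(1))/k)^{k/2}$, with the exact constant $C$.

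## 1. Introduction

We consider the system of equations
$$F(x)=0, \tag{1.1}$$
where $F$ is a continuously differentiable map on $\mathbb R^n$ or on a real Hilbert space, and the iteration
$$x_{k+1}=x_k-\beta_kF(x_k). \tag{1.2}$$
With the steplengths of Barzilai and Borwein [1], this is the core of the spectral residual methods of La Cruz, Martínez and Raydan [6, 7].

For linear systems with a symmetric positive definite matrix, much is known about (1.2). It converges [11], it does so R-linearly [2], and its worst-case asymptotic rate was found by Yang and Yuan [14]. Superlinear convergence is typical for $n=2$ [1] and occurs on open sets of starting points for $n=3$ [5]. It fails on open sets of problems for every $n\ge4$ [8].

For nonsymmetric Jacobians, Meli, Morini, Porcelli and Sgattoni [9] studied how the steplengths relate to the spectrum. Their bounds involve the symmetric part and the singular values of an average Jacobian, and their componentwise analysis requires orthogonal eigenvectors. When the symmetric part is indefinite, the long steplength can be arbitrarily large and of either sign. It is therefore unclear whether the iteration responds to the eigenvalues of a nonnormal Jacobian at all.

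The closest result we know is due to Dai, Liao and Li [3]. For nonsymmetric systems in two variables they proved superlinear convergence under mild conditions, and Q-superlinear convergence when the two eigenvalues coincide. The scalar recurrence for that case, and its nearly six-periodic growth, should be credited to them. We know of no result for larger Jordan blocks or for quasinilpotent operators.

Our aim is to identify the Jacobians for which (1.2) is superlinear from every start. We use the long steplength with the thresholds of [9] and no linesearch. The contributions are the following.

- For a matrix with spectrum in the right half-plane, convergence is R-superlinear from every start if and only if the spectrum is a single point $\lambda$. Sufficiency holds for all bounded operators, uniformly in the start (Theorem 4.4).
- For such a matrix $A$, let $\nu$ be the norm of $A-\lambda I$ on $\ker(A-\lambda I)^2$. Then
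$$\max_{\rm starts}\ \limsup_{k\to\infty}\ k\,\|F(x_k)\|^{2/k}=\frac{3^{2/3}e}{2}\Big(\frac{\nu}{\lambda}\Big)^2,$$
whatever the sizes of the Jordan blocks (Theorem 5.5).
- Superlinear convergence holds locally for nonlinear systems. For injective Volterra operators it holds for all six steplength rules of [9]. The short steplength, however, can diverge on a Jordan block of order two (Section 4.1).

Section 2 fixes the setting. In Section 3 we count nonreal zeros of polynomials to show that, for any bounded real shifts, most residuals are nearly annihilated by $(A-\lambda I)^2$ unless convergence is already superlinear. Section 4 derives the convergence theorems and Section 5 the exact rate. Section 6 discusses the scope of the results.

### 1.1. Notations

The real Hilbert space is $\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$. Spectra are taken over $\mathbb C$. We write $J$ for the Jacobian of $F$, $F_k=F(x_k)$, and $q(M,p)=\langle Mp,p\rangle/\|p\|^2$. A bounded operator $V$ is quasinilpotent if $\|V^j\|^{1/j}\to0$, that is, if its spectrum is $\{0\}$. Convergence is R-superlinear if $\|F_k\|^{1/k}\to0$. If some residual vanishes, all later ones are set to zero. For positive quantities, $a\gtrsim b$ means $b=O(a)$.

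## 2. Preliminaries

With $p_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$, the long and the short steplength are
$$\beta_{k,1}=\frac{\|p_{k-1}\|^2}{\langle p_{k-1},y_{k-1}\rangle},\qquad \beta_{k,2}=\frac{\langle p_{k-1},y_{k-1}\rangle}{\|y_{k-1}\|^2}.$$
Fix $I_\beta=[\beta_{\min},\beta_{\max}]\subset(0,\infty)$. The *BB1 rule* of [9, Section 6.1] takes $\beta_k=\beta_{k,1}$ if $|\beta_{k,1}|\in I_\beta$. Otherwise it takes the point of $I_\beta$ nearest to $|\beta_{k,1}|$, which we read as $\beta_{\max}$ if the denominator vanishes. The *BB2 rule* treats $\beta_{k,2}$ in the same way. A *start* is a pair $(x_0,\beta_0)$ with $|\beta_0|\in I_\beta$.

Except in Theorem 4.5, $F(x)=Ax-b$ with $A$ bounded. Then
$$F_{k+1}=(I-\beta_kA)F_k,\qquad \beta_{k+1,1}=\frac1{q(A,F_k)},\qquad \beta_{k+1,2}=\frac{\langle AF_k,F_k\rangle}{\|AF_k\|^2}. \tag{2.1}$$

**Assumption 2.1.** $\beta_{\min}\|A\|<1$, and $\operatorname{Re}z>1/\beta_{\max}$ for all $z$ in the spectrum of $A$.

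**Assumption 2.2.** $A=\lambda I+V$ with $\lambda>0$ and $V$ quasinilpotent.

Assumption 2.1 holds whenever the spectrum lies in the open right half-plane and $I_\beta$ is wide enough. The symmetric part of $A$ may be indefinite.

Under Assumption 2.2 we define the bounded shifts $a_k=1/\beta_k-\lambda$ and the vectors
$$r_0=F_0,\qquad r_{k+1}=(V-a_kI)r_k. \tag{2.2}$$
Then $F_k=(-1)^k\beta_0\cdots\beta_{k-1}r_k$, so $\|F_k\|\le\beta_{\max}^k\|r_k\|$.

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold, and put $\theta_*=(\lambda\beta_{\max}-1)/(\lambda\beta_{\max}+1)>0$. The BB1 rule gives*
$$a_{k+1}=\theta_k\,q(V,r_k),\qquad \theta_*\le\theta_k\le1, \tag{2.3}$$
*and $\theta_k=1$ whenever $|q(V,r_k)|\le\lambda-1/\beta_{\max}$.*

*Proof.* Let $q=q(V,r_k)$. Since $|\lambda+q|\le\|A\|<1/\beta_{\min}$, the lower threshold is never active. The upper one is active only if $|\lambda+q|<1/\beta_{\max}$. In that case $a_{k+1}=1/\beta_{\max}-\lambda$, and $a_{k+1}/q\in(\theta_*,1)$. In all other cases $a_{k+1}=q$. ∎

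We may multiply $A$ by a positive constant and divide all steplengths and thresholds by it. In Sections 3 and 4 we use this to assume $\|V\|\le1$.

## 3. Analysis of the residuals for arbitrary steplengths

In this section $V$ is quasinilpotent, and (2.2) holds with arbitrary real shifts $|a_k|\le M$. We put $L=1+M$, so that $\|r_{k+1}\|\le L\|r_k\|$.

Let $Z(P)$ be the number of nonreal zeros of a real polynomial $P$, counted with multiplicity, and let $Z(0)=0$. The next lemma is classical. Its first part is the Hermite–Poulain theorem, see [10].

**Lemma 3.1.** *Let $Q=P'-aP$ with $a$ real. Then $Z(Q)\le Z(P)$. If $Q(s)=0$ and $P(s)Q'(s)>0$ for some real $s$, then $Z(Q)\le Z(P)-2$.*

*Proof.* We may assume that $P$ is nonconstant, with $\ell$ real zeros. Let $\phi(s)=e^{-as}P(s)$, so that $\phi'=e^{-as}Q$.

If $a\neq0$, then $\deg Q=\deg P$ and $\phi$ tends to zero at one end of the real line. Rolle's theorem then gives $Q$ at least $\ell$ real zeros. If $a=0$, the degree drops by one and $Q$ has at least $\ell-1$ real zeros. This proves the first claim.

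The zeros just counted are multiple zeros of $P$ or local maximizers of $|\phi|$. The point $s$ in the second claim is a strict local minimizer of $|\phi|$ with $\phi(s)\ne0$, so it is an additional zero. The claim follows because $Z$ is even. ∎

We apply this to random projections of a Taylor polynomial of $e^{sV}r_0$. Averaging zero counts over Gaussian projections is standard, see [4]. Shkarin [12] used zero counts of projected orbits to restrict the recurrence of the powers of $I+V$. Here the factors vary with $k$ and the shifts have both signs.

**Theorem 3.2.** *Let $\varrho,\delta,\varepsilon\in(0,1)$. There is $N_0$, depending only on these numbers, $V$ and $M$, such that, if $N\ge N_0$ and $\|r_N\|\ge\varrho^N\|r_0\|>0$, then*
$$\#\{k<N:\ \|V^2r_k\|>\delta\|r_k\|\}\le\varepsilon N.$$

*Proof.* Call the indices in this set *bad*, and take $\|r_0\|=1$.

*Step 1: nondegeneracy.* For unit vectors $r$ with $\|V^2r\|>\delta$, the smallest eigenvalue of the Gram matrix of $r,Vr,V^2r$ is bounded away from zero. Otherwise, by compactness of the coefficients, there would be a nonzero polynomial $\pi$ of degree at most two with $\pi(V)r\to0$ along a sequence of such vectors. Write $\pi(z)=z^j\tilde\pi(z)$ with $j\le2$ and $\tilde\pi(0)\neq0$. Since $\tilde\pi(V)$ is invertible, $V^jr\to0$. Hence $V^2r\to0$, a contradiction.

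*Step 2: truncation.* Let $\alpha>0$ and $d=\lceil\alpha N\rceil$. Define vector polynomials by
$$X_0(s)=\sum_{j<d}\frac{s^j}{j!}V^jr_0,\qquad X_{k+1}=X_k'-a_kX_k.$$
Induction on $k$ gives $\|X_k^{(i)}(0)-V^ir_k\|\le L^k\|V^d\|$ for all $i\ge0$. Moreover $\|r_k\|\ge L^{k-N}\varrho^N$ for $k\le N$. Therefore
$$\|X_k^{(i)}(0)-V^ir_k\|\le (L/\varrho)^N\|V^d\|\,\|r_k\|. \tag{3.1}$$
For fixed $\alpha$, quasinilpotence gives $(L/\varrho)^N\|V^d\|\to0$ as $N\to\infty$.

*Step 3: a bad index removes nonreal zeros with positive probability.* Let $g$ be a standard Gaussian vector in the span of $r_0,\dots,V^{d-1}r_0$, and let $P_k(s)=\langle X_k(s),g\rangle$. Fix a bad $k$ and put
$$P=P_k/\|r_k\|,\qquad Q=P'-a_kP=P_{k+1}/\|r_k\|.$$
We take $N$ large. The constants below do not depend on $k$, $N$ or $\alpha$.

By Step 1 and (3.1), the covariance matrix of $(P(0),P'(0),P''(0))$ and its inverse are bounded. The vector $(P(0),Q(0),Q'(0))$ is obtained from this one by a bounded unit triangular map. So its density is at least some $f_0>0$ on $[1,2]\times[-1,1]\times[1,2]$.

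Every $P^{(i)}(0)$ has standard deviation at most $2$. Taylor's formula then shows that $Y=\max_{|s|\le1}(|P'(s)|+|Q''(s)|)$ satisfies $\mathbb EY^2\le C$. For $h\in(0,1)$, the event
$$P(0),\,Q'(0)\in[1,2],\qquad |Q(0)|\le h/4,\qquad Y\le1/(2h)$$
thus has probability at least $f_0h/2-4Ch^2$. Fix $h$ so that this number, say $\pi_0$, is positive.

On this event, $P\ge1/2$ and $Q'\ge1/2$ on $[-h,h]$, and $Q$ changes sign there. Lemma 3.1 gives $Z(P_{k+1})\le Z(P_k)-2$.

*Step 4: counting.* The sequence $Z(P_k)$ is nonincreasing, and $Z(P_0)\le d$. Taking expectations, there are at most $d/(2\pi_0)$ bad indices. The choice $\alpha=\varepsilon\pi_0$ completes the proof. ∎

**Corollary 3.3.** *Let $\varrho,\delta\in(0,1)$ and $T\in\mathbb N$, and put $\varrho_1=(\varrho/L)^2$. If $N$ is large, depending only on $\varrho,\delta,T,V,M$, and $\|r_N\|\ge\varrho^N\|r_0\|>0$, then some $k\le N-T$ satisfies*
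$$\|V^2r_k\|\le\delta\|r_k\|,\qquad \|r_{k+T}\|\ge\varrho_1^T\|r_k\|.$$

*Proof.* Consider the $\lfloor N/T\rfloor$ multiples of $T$ in $[0,N-T]$. If the second inequality failed for three quarters of them, then for large $N$ we would have $\|r_N\|<L^N\varrho_1^{N/2}\|r_0\|=\varrho^N\|r_0\|$. By Theorem 3.2, the first inequality fails for at most $N/(8T)$ of them. ∎

## 4. On the impact of the spectrum on $\|F_k\|$

Corollary 3.3 reduces the problem to $V^2=0$. That case is governed by the recurrence
$$t_{k+2}=t_{k+1}-t_k-\epsilon_k, \tag{4.1}$$
where $\epsilon_k$ is close to $1/t_k$ in the simplest situation. We measure its solutions by
$$D_k=\operatorname{diam}\{0,t_k,t_{k+1}\}=\max\{|t_k|,\,|t_{k+1}|,\,|t_k-t_{k+1}|\}.$$

**Lemma 4.1.** *Suppose that (4.1) holds with $t_k\epsilon_k\ge\omega>0$ for $i\le k<N$. Then $D_k\le D_{k+1}$ for these $k$, and $D_N^2\ge\omega(N-i-1)$.*

*Proof.* The reflection $s\mapsto t_{k+1}-s$ shows that
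$$D_{k+1}=\operatorname{diam}\{0,\ t_k+\epsilon_k,\ t_{k+1}\}.$$
Moving $t_k$ away from $0$ cannot decrease the diameter. If $t_k$ is not strictly between $0$ and $t_{k+1}$, then $D_{k+1}=D_k+|\epsilon_k|$, so $D_{k+1}^2\ge D_k^2+2\omega$.

If $t_k$ is strictly between $0$ and $t_{k+1}$, then $t_{k+1}-t_{k+2}=t_k+\epsilon_k$ has the sign of $t_{k+1}$. So $t_{k+1}$ is not strictly between $0$ and $t_{k+2}$. Hence the gain $2\omega$ occurs at least once in any two consecutive steps. ∎

**Lemma 4.2.** *Let $V^2=0$, $\|V\|\le1$ and $|a_k|\le M$. Suppose that $a_{k+1}=\theta_kq(V,r_k)$ with $\theta_k\in[0,1]$ for $k\le T-2$. Then $\|r_T\|\le\eta_T^T\|r_0\|$, where $\eta_T$ depends only on $T$ and $M$, and $\eta_T\to0$ as $T\to\infty$.*

*Proof.* Let $T$ be large and $r_T\ne0$. If $Vr_k=0$, then $a_{k+1}=0$ and $r_{k+2}=0$. If $a_k=0$, then $Vr_{k+1}=0$. Hence $Vr_0\neq0$, and $a_k\ne0$ for $k\le T-3$.

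Let $w_0=Vr_0$, and let $w_1$ be the component of $r_0$ orthogonal to $w_0$. Then $Vw_1=w_0$, $Vw_0=0$ and $\omega=\|w_1\|^2/\|w_0\|^2\ge1$. For $k\le T-2$, the vector $r_k$ is a multiple of $t_kw_0+w_1$, where
$$t_{k+1}=t_k-\frac1{a_k},\qquad q(V,r_k)=\frac{t_k}{t_k^2+\omega}.$$
For $k\le T-4$ we get $1/a_{k+1}=\theta_k^{-1}(t_k+\omega/t_k)$. So (4.1) holds with $t_k\epsilon_k\ge1$, and $|t_k|\le1/|a_{k+1}|$. For $1\le k\le T-5$, Lemma 4.1 yields
$$\sqrt{k-1}\le D_k\le\max\{|a_k|^{-1},|a_{k+1}|^{-1},|a_{k+2}|^{-1}\}.$$
Taking $k\ge T/2$, we find at least $T/7+1$ shifts of modulus at most $2/\sqrt T$. Since
$$r_T=\prod_{k<T}(-a_k)\,r_0+\sum_{j<T}\ \prod_{k<T,\,k\ne j}(-a_k)\,Vr_0,$$
we obtain $\|r_T\|\le(T+1)L^T(2/\sqrt T)^{T/7}\|r_0\|$. ∎

**Lemma 4.3.** *Let $V$ be quasinilpotent, $M>0$ and $\varrho\in(0,1)$. There are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$, $|a_k|\le M$, and*
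$$|a_{k+1}-\theta_kq(V,r_k)|\le\delta\quad\text{with }\theta_k\in[0,1] \tag{4.2}$$
*for all $k\le N-2$ with $r_k\neq0$, then $\|r_N\|\le\varrho^N\|r_0\|$.*

*Proof.* Fix $T$ with $\eta_T<\varrho_1$. If the claim is false, Corollary 3.3 provides a sequence of segments which, renumbered as $r_0,\dots,r_T$ and rescaled, satisfy
$$\|r_0\|=1,\qquad V^2r_0\to0,\qquad\|r_T\|\ge\varrho_1^T,$$
and in which the errors in (4.2) tend to zero. Pass to a subsequence along which the $a_k$, the $\theta_k$ and the Gram matrix of $r_0,Vr_0$ converge.

The limit of $\langle f(V)r_0,g(V)r_0\rangle$ is a semi-inner product on real polynomials $f(z),g(z)$. On the quotient by its null space, multiplication by $z$ is a contraction with square zero. The norms of $r_0,\dots,r_T$ stay bounded away from zero, so their Rayleigh quotients converge. The limit segment satisfies the hypotheses of Lemma 4.2 and has $\|r_T\|>\eta_T^T\|r_0\|$, a contradiction. ∎

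**Theorem 4.4.** *Let Assumption 2.1 hold and let $\beta_k$ follow the BB1 rule.*

*(i) If the spectrum of $A$ is a single point, then*
$$\lim_{N\to\infty}\ \sup_{\text{starts with }F_0\ne0}\big(\|F_N\|/\|F_0\|\big)^{1/N}=0. \tag{4.3}$$

*(ii) If $\mathcal H=\mathbb R^n$ and convergence is R-superlinear from every start, then the spectrum of $A$ is a single point.*

*Proof.* Item (i) follows from Lemmas 2.3 and 4.3 and from $\|F_N\|\le\beta_{\max}^N\|r_N\|$.

For (ii), suppose first that $w^TA=zw^T$ with $w\neq0$ and $z$ nonreal. For every real $\beta$ we have $|1-\beta z|\ge|\operatorname{Im}z|/|z|$. So $|w^TF_k|\ge(|\operatorname{Im}z|/|z|)^k|w^TF_0|$, which excludes superlinear convergence when $w^TF_0\ne0$.

Suppose next that $A$ has real eigenvalues $\lambda_1\neq\lambda_2$, with unit eigenvectors $w_1,w_2$. Whatever the angle between them, $q(A,w_1\pm w_2)=(\lambda_1+\lambda_2)/2$. Take $F_0=w_1+w_2$ and $\beta_0=2/(\lambda_1+\lambda_2)\in I_\beta$. As in the familiar symmetric example, the steplength stays constant and
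$$F_k=\Big(\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}\Big)^k\big(w_1+(-1)^kw_2\big).\qquad∎$$

Item (i) applies to all triangular matrices with constant positive diagonal. It also applies to the Volterra equation
$$\lambda x(t)+\int_0^t\psi(t,s)x(s)\,ds=b(t)\quad\text{in }L^2(0,1), \tag{4.4}$$
for any square integrable kernel $\psi$, since the integral operator is compact and quasinilpotent.

### 4.1. Nonlinear systems and other steplength rules

**Theorem 4.5.** *Let $A$ satisfy Assumptions 2.1 and 2.2, and let $\varrho\in(0,1)$. There is $\eta>0$ with the following property. Suppose that $F$ is continuously differentiable near a zero $x^*$ and that $\|J(x^*)-A\|\le\eta$. Then the BB1 rule converges to $x^*$ from every start with $x_0$ close enough to $x^*$, and $\limsup_k\|F_k\|^{1/k}\le\varrho$. If $J(x^*)=A$, the convergence is R-superlinear.*

*Proof.* By Lemma 4.3, choose $N$ and $\delta$ such that (4.2) implies $\|\tilde F_N\|\le\frac12\varrho^N\|\tilde F_0\|$ for every sequence $\tilde F_{k+1}=(I-\beta_kA)\tilde F_k$ with $|\beta_k|\in I_\beta$.

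Let $\mathcal B$ be a ball around $x^*$ on which $\|J-A\|\le2\eta$. Suppose that $x_0,\dots,x_N\in\mathcal B$ and $\|F_N\|>\varrho^N\|F_0\|$. With the average Jacobian $G_k=\int_0^1J(x_k+tp_k)\,dt$, we have, as in [9],
$$F_{k+1}=(I-\beta_kG_k)F_k,\qquad 1/\beta_{k+1,1}=q(G_k,F_k).$$
In particular, the ratios $\|F_k\|/\|F_0\|$ for $k\le N$ lie between two positive constants.

Define $\tilde F_k$ with the same steplengths and $\tilde F_0=F_0$. Then $\|F_k-\tilde F_k\|=O(\eta)\|F_0\|$ for $k\le N$. For small $\eta$, the proof of Lemma 2.3 gives
$$a_{k+1}=\theta_kq(G_k-\lambda I,F_k)=\theta_kq(V,\tilde F_k)+O(\eta).$$
So (4.2) holds and $\|F_N\|\le(\frac12\varrho^N+O(\eta))\|F_0\|$, a contradiction. Thus $\|F_N\|\le\varrho^N\|F_0\|$.

Since $A$ is invertible, $\|F(x)\|$ is comparable to $\|x-x^*\|$ on $\mathcal B$ for small $\eta$. Hence, for $x_0$ close to $x^*$, the iterates stay in $\mathcal B$ and the estimate repeats every $N$ steps. If $J(x^*)=A$, we apply it to a tail of the sequence for each $\varrho$. ∎

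We say that a rule has *memory* $\mu$ if it satisfies two conditions. First, $|\beta_k|\in I_\beta$ for all $k$. Second, if $k>\mu$ and the numbers $\beta_{j,1},\beta_{j,2}$, $k-\mu\le j\le k$, all lie in $I_\beta$, then $\beta_k$ lies in their convex hull. The rules BB1, BB2, ALT, ABB, ABBm and DABBm of [9] all have finite memory.

**Theorem 4.6.** *Let Assumptions 2.1 and 2.2 hold with $V$ compact and injective. Then (4.3) holds for every rule with finite memory.*

*Proof.* If not, apply Corollary 3.3 with $T=\mu+2$. We obtain a sequence of rescaled segments $r_k,\dots,r_{k+T}$ with $\|r_k\|=1$, $V^2r_k\to0$ and $\|r_{k+T}\|\ge\varrho_1^T$. Along a subsequence, $r_k$ converges weakly to some $r$ with $V^2r=0$. Injectivity gives $r=0$, and compactness gives $Vr_k\to0$.

Thus $Vr_j\to0$ throughout the segment, while $\|r_j\|$ is bounded below. By (2.1), $\beta_{j,1}$ and $\beta_{j,2}$ tend to $1/\lambda$ for $k<j\le k+\mu+1$, and $1/\lambda$ is an interior point of $I_\beta$. Hence $a_{k+\mu+1}\to0$ and $r_{k+T}\to0$, a contradiction. ∎

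This covers (4.4) when $\psi$ is continuously differentiable and $\psi(t,t)$ does not vanish.

**Remark 4.7.** Injectivity cannot be dropped. Let $I_\beta=[1/10,10]$ and
$$A=\begin{pmatrix}1&8/3\\0&1\end{pmatrix},\qquad F_0=\begin{pmatrix}-5\\3\end{pmatrix},\qquad\beta_0=\frac15.$$
The BB2 rule gives $F_1=\frac45(-7,3)^T$, $\beta_1=-\frac13$, $F_2=\frac{16}{15}F_0$ and $\beta_2=\beta_0$. So it diverges from this start, while the BB1 rule is superlinear from every start. The advantage of the short steplength observed in [9] is therefore not universal, at least without a linesearch.

## 5. The exact rate for matrices

In this section $\mathcal H=\mathbb R^n$, Assumptions 2.1 and 2.2 hold, and the BB1 rule is used. We may suppose that no residual vanishes.

The largest $m$ with $V^mr_k\ne0$ drops by one when $a_k=0$ and is unchanged otherwise. After discarding finitely many iterations, $m$ is constant and $a_k\neq0$ for all $k$. Then $m\ge1$, because $Vr_k=0$ forces $a_{k+1}=0$. Let $\mathcal K=\operatorname{span}\{r_0,\dots,V^mr_0\}$, and let $\nu_0$ be the norm of $V$ on $\mathcal K\cap\ker V^2$. In place of the normalization $\|V\|\le1$, we now rescale so that $\nu_0=1$.

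Send $V^jr_0$ to the $j$th derivative of $(s-s_0)^m$. This identifies $\mathcal K$ with the polynomials of degree at most $m$, and $V$ with $d/ds$. We transport the inner product and choose $s_0$ so that the polynomials $1$ and $s$ are orthogonal. They have equal norms since $\nu_0=1$. Multiplying the inner product by a constant, we take them to be orthonormal.

The vector $r_k$ becomes a polynomial $P_k$ of degree $m$, with
$$P_{k+1}=P_k'-a_kP_k.$$
Its zeros are real by Lemma 3.1. Each step lowers the multiplicity of every zero by one, and the new zeros are simple because $(P_k'/P_k)'<0$. Discarding $m$ more iterations, we may assume that all zeros are simple.

By a theorem of M. Riesz, the smallest gap between the zeros cannot decrease; see [10], and [13] for quantitative results of this kind. We need the following form, proved in Appendix A.

**Lemma 5.1.** *Let $P$ have degree $m$ and real zeros with gaps at least $c>0$, and let $a\ne0$ be real. Then the gaps between the zeros of $P'-aP$ are at least $c+\kappa\min\{a^{-2},c^2\}/c$, where $\kappa=1/(5(m+1)(2m+1)^2)$.*

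Let $c_0>0$ be a lower bound for the gaps of $P_0$, chosen arbitrarily if $m=1$, and define
$$c_{k+1}=c_k+\kappa\min\{a_k^{-2},c_k^2\}/c_k. \tag{5.1}$$
The gaps of $P_k$ are at least $c_k$. Since the shifts are bounded, $c_k\gtrsim\sqrt k$.

Let $-t_k$ be a zero of $P_k$ of least modulus, and put
$$v_k=t_k-t_{k+1},\qquad\epsilon_k=v_{k+1}-t_k.$$
Then (4.1) holds, and we define $D_k$ as before. We call $|t_k|,|t_{k+1}|,|v_k|$ the *sides* at $k$. The largest side is $D_k$, and it is the sum of the other two.

The next lemma shows that this one zero follows the two-dimensional dynamics up to a small error. In it $c=c_k$, and $o(1)$ refers to $c\to\infty$. The constants depend only on $m$, the inner product, $\lambda$, $I_\beta$ and the constants in the hypotheses.

**Lemma 5.2.** *There is a constant $\Lambda_0$ such that the following hold for large $c$.*

*P1) Two of $a_k,a_{k+1},a_{k+2}$ are $O(1/\min\{D_k,c\})$. If $D_k=O(c^{3/4})$, then $a_k=(1+o(1))/v_k$.*

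*P2) If $D_{k+1}\le c^{3/4}$, then $D_k=O(D_{k+1})$, $t_k\ne0$ and*
$$\epsilon_k=\frac{\omega_k}{t_k}+O\Big(\frac{D_{k+1}^4}{c^3}\Big),\qquad 1-o(1)\le\omega_k\le O(1).$$
*Moreover $\omega_k=1+o(1)$ if $|t_k|\ge\Lambda_0$.*

*P3) If $D_k=O(c^{2/3})$ and $1/t_k=O(1)$, then $D_{k+1}=O(D_k)$. Hence P2) applies, with remainder $O(D_k^4/c^3)=O(c^{-1/3})$.*

*Proof.* Write $P_k(s)=(s+t_k)R_k(s)$ and $\gamma_k(\sigma)=(R_k'/R_k)(\sigma-t_k)$. Thus $\gamma_k(\sigma)=\sum_j1/(\sigma-d_j)$, where the $d_j$ are the positions of the other zeros relative to $-t_k$, and $|d_j|\ge c$. For $|\sigma|\le c/2$ we have $\gamma_k(\sigma)=O(1/c)$ and $\gamma_k'(\sigma)=O(1/c^2)$. Since $P_{k+1}(-t_{k+1})=0$,
$$a_k=1/v_k+\gamma_k(v_k). \tag{5.2}$$

*Motion of the zeros.* Suppose that $|a_k|c\ge20m$. Let $y$ be a zero of $P_{k+1}$ and $s_j$ the nearest zero of $P_k$. The equation $P_k'(y)/P_k(y)=a_k$ gives $|a_k-1/(y-s_j)|\le2m/c$. Therefore $y-s_j$ has the sign of $a_k$, and
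$$y-s_j=\frac1{a_k}+O\Big(\frac1{a_k^2c}\Big),\qquad|y-s_j|\le\frac c{18}. \tag{5.3}$$
Since $P_k'/P_k$ is monotone between its poles, this pairs the zeros of $P_k$ and $P_{k+1}$ bijectively.

*The Rayleigh quotient.* Let $t=t_k$ and $q_k=q(V,r_k)$, and suppose that $|t|\le c$. Normalize $P=(s+t)R$ by $R(0)=1$. The zeros of $R$ have modulus at least $c/2$, so its coefficient of $s^j$ is $O(c^{-j})$. With $\gamma=\gamma_k(t)=R'(0)$, we obtain
$$P=t+(1+t\gamma)s+O(1/c),$$
$$P'-\gamma P=R+(s+t)(R'-\gamma R)=1+O(1/c)\,s+O(1/c^2).$$
In each line the last term stands for a polynomial with coefficients of that size. As $1$ and $s$ are orthonormal,
$$q_k=\gamma_k(t)+f,\qquad f=\frac{t+O(1/c)}{t^2+1+O((1+|t|)/c)}. \tag{5.4}$$
If $|t|>c$, then $P/P(0)=1+O(1/c)$ and $q_k=O(1/c)$. In both cases
$$|a_{k+1}|\le|q_k|=O(1/\min\{|t_k|,c\}). \tag{5.5}$$

*Proof of P1).* The second claim follows from (5.2). If $D_k\le c/2$, the first follows from (5.2) and (5.5), since two sides are at least $D_k/2$.

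Let $D_k>c/2$. If $|t_k|,|t_{k+1}|\ge c/8$, use (5.5) twice. Otherwise one of these numbers is below $c/8$ and the other is above $3c/8$. Then (5.5) bounds one of $a_{k+1},a_{k+2}$. Also $|a_k|<20m/c$, since otherwise (5.3) would make $|t_k|$ and $|t_{k+1}|$ differ by at most $c/18$.

*Proof of P2).* Put $D=D_{k+1}$ and $v=v_{k+1}$. By P1), $a_{k+1}=(1+o(1))/v$. Then (5.5) gives $t=O(D)$. Hence $D_k=O(D)$ and $1/a_k=O(D)$.

By (5.3), the zero $-t_k$ moves to a zero of modulus $O(D)=o(c)$, which must be $-t_{k+1}$. All zeros move by the same amount up to $O(D^2/c)$, so each $d_j$ changes by $O(D^2/c)$. Consequently
$$\gamma_k(t)-\gamma_{k+1}(v)=O\big(|v-t|/c^2+D^2/c^3\big). \tag{5.6}$$

Suppose that $\theta_k=1$. By (5.2) and (5.4), the left side of (5.6) equals $1/v-f$. The right side is $o(1/D)$, so $f=(1+o(1))/v$. Now (5.4) shows that $|t|\gtrsim1/D$. Hence $c|t|\to\infty$ and $1/f=t+(1+o(1))/t$. Multiplying (5.6) by $v/f=O(D^2)$ gives
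$$v-t=\frac{1+o(1)}t+o(|v-t|)+O(D^4/c^3).$$
This is the claim, with $\omega_k=1+o(1)$.

Suppose that $\theta_k<1$. Then $|q_k|>\lambda-1/\beta_{\max}$. By (5.4), $|t|$ is bounded away from zero and smaller than a constant $\Lambda_0$. Thus $v=(1+o(1))\theta_k^{-1}(t+1/t)$, and the claim holds with $\omega_k=t(v-t)$.

*Proof of P3).* By (2.3) and (5.4), $|a_{k+1}|\gtrsim1/|t_k|\ge1/D_k$. Applying (5.3) at step $k+1$ gives $|t_{k+2}|\le|t_{k+1}|+O(D_k)$. ∎

By P1) and (5.1), there is $\kappa_1>0$ such that, for large $c_k$,
$$c_{k+3}^2\ge c_k^2+\kappa_1\min\{D_k,c_k\}^2. \tag{5.7}$$

**Lemma 5.3.** *As $k\to\infty$, $D_k^2\ge(1-o(1))k$.*

*Proof.* Suppose that $c_k\gtrsim k^\sigma$, and let $0<\tau\le1/2$ satisfy $5\tau<3\sigma$. Choose $\alpha<1$ with $5\tau<3\sigma\alpha$.

Let $N$ be large and $D_N\le N^\tau$. If $N^\alpha\le k<N$ and $D_{k+1}\le N^\tau$, then $D_{k+1}^5=o(c_k^3)$. So P2) gives $t_k\epsilon_k\ge1-o(1)$, and Lemma 4.1 gives $D_k\le D_{k+1}$. By downward induction this holds for all $k$ in that range. Lemma 4.1 then yields $D_N^2\ge(1-o(1))N$.

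In every case, therefore, $D_N\ge(1-o(1))N^\tau$. By (5.7), $c_k\gtrsim k^{\tau+1/2}$. We apply this argument successively with $(\sigma,\tau)=(\frac12,\frac14)$, $(\frac34,\frac25)$ and $(\frac9{10},\frac12)$. ∎

Fix $\Lambda=\Lambda_0+10$ and $K\ge3$ with $\kappa_1K^2\ge14$. Then fix a sufficiently large $c_*$. We call an index $k$ *locked* if $t_k$ lies between $0$ and $t_{k+1}$ and
$$c_k\ge c_*,\qquad|t_k|\ge3\Lambda,\qquad|v_k|\ge\Lambda,\qquad D_k\le Kc_k^{2/3}.$$
To pass from the shifts to the residuals we use $I-\beta_kA=\beta_k(a_kI-V)$, which gives
$$F_N=\sum_{S}\ \prod_{k\notin S}(\beta_ka_k)\prod_{k\in S}(-\beta_k)\ V^{|S|}F_0. \tag{5.8}$$
Here $k<N$, and $S$ runs over the $O(N^m)$ subsets of $\{0,\dots,N-1\}$ with at most $m$ elements.

**Lemma 5.4.** *If some index is locked, then $N\|F_N\|^{2/N}\to3^{2/3}e/(2\lambda^2)$.*

*Proof.* Let $k$ be locked, say with $t_k>0$. Put $\xi=|t_k|$, $\zeta=|v_k|$, $D=D_k=\xi+\zeta$, $c=c_k$ and $E=D^4/c^3$. Primes denote values at $k+3$. By (4.1),
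$$t_{k+2}=\zeta-\epsilon_k,\qquad t_{k+3}=-(\xi+\epsilon_k+\epsilon_{k+1}),\qquad t_{k+4}=-(D+\epsilon_{k+1}+\epsilon_{k+2}).$$
Property P3) applies successively at $k$, $k+1$ and $k+2$. Up to errors $O(E)=O(c^{-1/3})$, it gives
$$\epsilon_k=\frac{1+o(1)}\xi,\qquad\epsilon_{k+1}=\frac{1+o(1)}D,\qquad\epsilon_{k+2}=\frac{1+o(1)}{\zeta-\epsilon_k}. \tag{5.9}$$
Hence $t_{k+3}$ lies between $0$ and $t_{k+4}$, and
$$\xi'=\xi+\epsilon_k+\epsilon_{k+1},\qquad\zeta'=\zeta-\epsilon_k+\epsilon_{k+2},\qquad D'=D+\epsilon_{k+1}+\epsilon_{k+2}.$$

*The index $k+3$ is locked.* For large $c_*$, each of $\xi,\zeta,D$ changes by less than $1$. We have $\xi'>\xi$ if $\xi\le3\Lambda+1$, and $\zeta'>\zeta$ if $\zeta\le\Lambda+1$. If $D\ge Kc^{2/3}-1$, then (5.7) gives $c'^2\ge c^2+7c^{4/3}$, so $c'^{2/3}\ge c^{2/3}+1$. Thus all the conditions persist. From now on we follow the indices $k+3j$ as $j\to\infty$. By Lemma 5.3, $D\to\infty$.

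*The errors $O(E)$ are negligible.* We have $E=O(D^{-1/2})$. Let $\Xi=\max\{D,2\xi\}\in[D,2D]$. If $\Xi'=D'$, then $\zeta\gtrsim D$. If $\Xi'=2\xi'$, then $\xi\gtrsim D$. In both cases $\Xi'\le\Xi+O(1/D+E)=\Xi+O(D^{-1/2})$.

So $\Xi^{7/2}$ increases by at most $O(D^2)$, while $c^2$ increases by at least $\kappa_1D^2$. Summing, we get $D^{7/2}=O(c^2)$, and hence $E=O(D^{-5/4})=o(1/D)$. Thus (5.9) holds as written.

*The ratio $\xi/D$ converges.* Eventually $\xi'\ge\xi+1/(2\xi)$, so $\xi\to\infty$. Also $\zeta'\ge\zeta+1/(2\zeta)$ if $\zeta\le\xi/4$, and $\zeta'\ge\xi/4-1$ otherwise. So $\zeta\to\infty$, and
$$\xi'-\xi=(1+o(1))\Big(\frac1\xi+\frac1D\Big),\qquad D'-D=(1+o(1))\Big(\frac1\zeta+\frac1D\Big).$$
The cubic $W=\xi^3-3\xi^2D+D^3$ satisfies
$$\frac{\partial W}{\partial\xi}\Big(\frac1\xi+\frac1D\Big)+\frac{\partial W}{\partial D}\Big(\frac1{D-\xi}+\frac1D\Big)=0.$$
Hence $W'-W=o(D^2(1/\xi+1/\zeta))$. The increment of $(D+\xi)^3$ is at least a constant times $D^2(1/\xi+1/\zeta)$. Summing gives $W=o(D^3)$. Therefore $\xi/D$ tends to the unique root $u\in[0,1]$ of $u^3-3u^2+1$.

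*The constant.* It follows that $D'^2-D^2\to2(2-u)/(1-u)$. Along the locked indices $k$ that we follow,
$$D_k^2\sim\frac{2(2-u)}{3(1-u)}\,k,\qquad(|v_k|,|v_{k+1}|,|v_{k+2}|)\sim(1-u,\,u,\,1)\,D_k.$$
The equation for $u$ gives $u^2(2-u)=1-u^2$ and $(1+u)(2-u)^2=3$. By P1),
$$(a_ka_{k+1}a_{k+2})^{-2}\sim\frac8{27}\,\frac{u^2(2-u)^3}{1-u}\,k^3=\frac89k^3.$$
Moreover $\beta_k\to1/\lambda$ and $1/a_k=O(\sqrt k)$ along all indices. The vectors $V^jF_0$, $0\le j\le m$, are independent. So (5.8) shows that $\|F_N\|$ and $\prod_{k<N}|\beta_ka_k|$ agree up to a factor polynomial in $N$. Stirling's formula completes the proof, since $(9/8)^{1/3}=3^{2/3}/2$. ∎

**Theorem 5.5.** *Let $\mathcal H=\mathbb R^n$, let Assumptions 2.1 and 2.2 hold, and let $\nu$ be the norm of $V$ on $\ker V^2$. From every start, the BB1 rule satisfies*
$$\limsup_{k\to\infty}\ k\,\|F_k\|^{2/k}\le\frac{3^{2/3}e}2\Big(\frac\nu\lambda\Big)^2. \tag{5.10}$$
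*For some starts the limit exists and equals the right-hand side. If $A$ has a single Jordan block, these starts include a nonempty open set.*

*Proof.* If $V=0$, then $F_2=0$. Otherwise we use the reductions above. Discarding finitely many iterations does not affect (5.10), and $\nu_0\le\nu$. By Lemma 5.4, the bound remains to be proved only when no index is locked. Assume this, and call $k$ *low* if $D_k\le c_k^{2/3}$.

*Step 1. No large $k$ has $D_k\le2c_k^{2/3}$ and all sides at least $4\Lambda$.* Otherwise P3) applies at $k$ and $k+1$, with $|\epsilon_k|,|\epsilon_{k+1}|<1$. In each of these steps the sides, suitably reordered, change by less than $1$. If $t_{k+1}$ lies between $0$ and $t_k$, then (4.1) shows that $0$ lies between $t_{k+1}$ and $t_{k+2}$. If $0$ lies between $t_k$ and $t_{k+1}$, then $t_{k+1}$ lies between $0$ and $t_{k+2}$. Hence one of $k,k+1,k+2$ would be locked.

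*Step 2. Every large low $k$ has $|v_k|\ge4\Lambda$.* Suppose that $|v_k|<4\Lambda$. By P1), $|v_k|$ is bounded away from zero. By Lemma 5.3, $|t_k|$ and $|t_{k+1}|$ are large, so P3) gives $\epsilon_k,\epsilon_{k+1}=o(1)$. Then $t_{k+2}=-v_k+o(1)$. Applying P3) at $k+2$ to $v_{k+3}=t_{k+2}+\epsilon_{k+2}$, we get
$$|v_k|+\frac1{5\Lambda}\le|v_{k+3}|=O(1),\qquad D_{k+3}=D_k+O(1).$$
After a bounded number of repetitions we reach an index $i$ with $4\Lambda\le|v_i|=O(1)$ and $D_i=D_k+O(1)$. This contradicts Step 1.

*Step 3. The product of the shifts.* At a large low $k$, Steps 1 and 2 show that $|t_k|$ or $|t_{k+1}|$ is below $4\Lambda$. So $|v_k|\ge D_k-4\Lambda$, and P1) and Lemma 5.3 give
$$|\beta_ka_k|\le\frac{1+o(1)}{\lambda\sqrt k}.$$
At a large $k$ that is not low, P1) gives $\prod_{i=k}^{k+2}|\beta_ia_i|=O(c_k^{-4/3})$, and (5.7) gives $c_{k+3}^{2/3}-c_k^{2/3}\gtrsim1$.

Partition the indices from left to right. A low index forms a block by itself, and any other index begins a block of three. The product over the $j$th triple is then $O(j^{-2})$. For any $C>0$ and any number $\ell$ of triples,
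$$\frac{(CN^{3/2})^\ell}{(\ell!)^2}\le\exp\big(2\sqrt C\,N^{3/4}\big).$$
So, up to a total factor $e^{o(N)}$, each triple below $N$ contributes at most $(\lambda\sqrt N)^{-3}$. We obtain
$$\prod_{k<N}|\beta_ka_k|\le e^{o(N)}\lambda^{-N}(N!)^{-1/2}.$$
The same bound holds if up to $m$ factors are omitted. Indeed, all factors are bounded and every block bound used is at least a constant times $N^{-2}$, so an incomplete block costs only $O(N^2)$. Now (5.8) gives $\limsup N\|F_N\|^{2/N}\le e/\lambda^2$. Since $3^{2/3}>2$, this proves (5.10).

*Step 4. Attainment.* Choose a unit $w\in\ker V^2$ with $\|Vw\|=\nu$, and take $\mathcal K=\operatorname{span}\{w,Vw\}$. If $A$ has a single Jordan block, take $\mathcal K=\mathbb R^n$ instead. In both cases $\nu_0=\nu$. Rescale and identify $\mathcal K$ with polynomials as before, using any cyclic vector.

Fix $\xi>4\Lambda$ so large that $\beta_0=1/(\lambda-1/\xi)$ is interior to $I_\beta$. Let $F_0$ be a polynomial of degree $m$ with real zeros, one of them at $-\xi$, and with gaps larger than $c_0$. For large $c_0$, (5.3) gives $t_0=\xi$ and $t_1=2\xi+o(1)$. So the index $0$ is locked, and this remains true under small changes of $F_0\in\mathcal K$ and $\beta_0$. The proof of P3) shows inductively that no shift vanishes along these orbits. Lemma 5.4 therefore applies. ∎

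## 6. Conclusions

The steplengths of a spectral residual method are computed from Rayleigh quotients. Yet, for a matrix satisfying Assumption 2.1, the spectrum alone decides whether the BB1 rule is superlinear from every start. When the spectrum is a single point, the worst-case rate depends only on $\lambda$ and on the Jordan chains of length two.

The results concern exact arithmetic and the iteration without linesearch. They are asymptotic, and they do not exclude a long transient with large residuals. For quasinilpotent operators that are not nilpotent we have proved superlinear convergence but no explicit rate.

## Appendix A. Proof of Lemma 5.1

Let $s_1<\dots<s_m$ be the zeros of $P$, and let $G(s)=\sum_j1/(s-s_j)$. The zeros of $P'-aP$ are the $m$ real solutions of $G(s)=a$. Between two consecutive solutions $y<y'$ there is exactly one $s_i$.

A solution is at distance at least $c/2$ from all the $s_j$ except the nearest. Its distance from the nearest is therefore at least
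$$w=(|a|+2m/c)^{-1}\ge\frac{\min\{|a|^{-1},c\}}{2m+1}.$$
Put $\delta=w^2/(5(m+1)c)$, so that $\delta\le w/2$. Let $h_1=s_i-y$ and $h_2=y'-s_i$. It suffices to prove $h_1+h_2\ge c+\delta$. Suppose the contrary.

The equation $G(y)=G(y')$ reads
$$\frac1{h_1h_2}=\sum_{j\ne i}\frac1{(y-s_j)(y'-s_j)}.$$
For $j=i-l$ with $l\ge1$, we have $y-s_j>(l-1)c+h_2-\delta$ and $y'-s_j>lc+h_2-\delta$. The resulting upper bounds telescope. As $h_2-\delta<c$,
$$c\sum_{j<i}\frac1{(y-s_j)(y'-s_j)}\le\frac1{h_2-\delta}-\frac1{(m+1)c}.$$
In the same way, $c$ times the sum over $j>i$ is at most $1/(h_1-\delta)$. Since $h_1,h_2\ge w\ge2\delta$, we obtain
$$\frac1{h_1}+\frac1{h_2}-\frac\delta{w^2}<\frac c{h_1h_2}\le\frac1{h_1}+\frac1{h_2}+\frac{4\delta}{w^2}-\frac1{(m+1)c}.$$
This contradicts the definition of $\delta$. ∎
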